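# Karush-Kuhn-Tucker necessary conditions for local Pareto minima in Banach spaces: attainment in place of weak\* closedness

Claude

*Autonomous unpublished manuscript*

**Abstract** We study local Pareto minima of multiobjective problems with inequality, Gâteaux differentiable equality and set constraints in an arbitrary Banach space. We assume a constraint qualification of Abadie type, upper semi-regular convexificators for the objectives, and upper convexificators for the active inequalities. The convexificators may be unbounded. Luu's Karush-Kuhn-Tucker and strong Karush-Kuhn-Tucker theorems require certain sets built from the convexificators to be weak\* closed. We replace this hypothesis by an attainment property in the norm topology, which is necessary and sufficient for the multipliers to exist. In particular, norm closedness suffices, even in nonreflexive spaces. If the sets are nonmeager in themselves, attainment has to be checked only along rays. The proofs also show that a convex weak\* σ-compact subset of a dual Banach space is weak\* closed as soon as it is norm closed.

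## 1 Introduction

Multiplier rules for multiobjective problems come in two strengths. In Karush-Kuhn-Tucker (KKT) conditions some objective has a positive multiplier, and in strong KKT conditions every objective has one. Maeda [21] proved strong conditions for differentiable problems, and locally Lipschitz problems were treated in [10], [11], [18]. Convexificators, which go back to Demyanov [5] and Jeyakumar and Luc [16], also allow discontinuous data. With this tool, Luu [19, Theorems 3.3 and 4.1] obtained both kinds of conditions for local Pareto minima in Banach spaces under a constraint qualification of Abadie type (see also [20]).

Those theorems have a second hypothesis. The KKT conditions say that $0\in H$ for a certain convex subset $H$ of the dual space, while the constraint qualification only places $0$ in the weak\* closure of $H$. The set $H$ is therefore assumed to be weak\* closed. Hypotheses of this kind are standard in infinite-dimensional multiplier rules and Farkas lemmas (see, e.g., [2], [3], [12], [17]). The usual alternatives are conditions that bound the multipliers [14], [24], asymptotic multiplier rules [1], [15], and characterizations through the closure of an image set [8].

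In this paper we prove the following under a constraint qualification and convexificator assumptions implied by those of [19].

- Multipliers exist if and only if $H$ has an attainment property tested on norm compact convex sets.
- If $H$ is nonmeager in itself, it is enough to test single vectors. The category assumption cannot be omitted.
- Multipliers exist whenever the intersection of $H$ with one closed ball about $0$, of radius greater than $\operatorname{dist}(0,H)$, is norm closed.

These statements are in Theorem 3.4, and Theorem 4.1 gives their strong KKT versions. They cannot be obtained by passing to the norm closure of $H$: in every nonreflexive space there is a problem that satisfies the constraint qualification and has $\operatorname{dist}(0,H)=1$.

The main new ingredients are two theorems on convex weak\* σ-compact sets, Theorems 3.2 and 3.3. The closest result we know is the part of Banach's closed range theorem which says that a norm closed range of an adjoint operator is weak\* closed [22]. Corollary 3.1 extends this to convex sets. The proofs use Baire's theorem, the Krein-Šmulian theorem, Daneš' drops [4] and convex series [13]. Countable covers of sets of support points were used for a different purpose by Fonf and Lindenstrauss [9]. Our contribution concerns infinite dimensions, since in finite dimensions the attainment criteria are elementary.

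## 2 Notions and definitions

Throughout, $X$ is a real Banach space and $\mathbb B$ is the closed unit ball of its dual $X^*$. Topological terms refer to the norm unless marked weak\*. We write $\operatorname{cl}$, $\operatorname{cl}^*$ and $\operatorname{co}$ for norm closure, weak\* closure and convex hull. For $A\subseteq X^*$ and a cone $T\subseteq X$, put
$$\sigma(A;v)=\sup_{\xi\in A}\langle\xi,v\rangle,\qquad T^0=\{\xi\in X^*:\langle\xi,v\rangle\le0\ \ (\forall v\in T)\}.$$

Let $\varphi:X\to[-\infty,+\infty]$ be finite at $\bar x$. Its Dini derivatives are
$$\varphi^-(\bar x;v)=\liminf_{t\downarrow0}\frac{\varphi(\bar x+tv)-\varphi(\bar x)}t,\qquad \varphi^+(\bar x;v)=\limsup_{t\downarrow0}\frac{\varphi(\bar x+tv)-\varphi(\bar x)}t .$$
A weak\* closed set $\partial^*\varphi(\bar x)\subseteq X^*$ is an *upper convexificator* [16] if $\varphi^-(\bar x;v)\le\sigma(\partial^*\varphi(\bar x);v)$ for all $v\in X$. It is *upper semi-regular* [6] if the same inequality holds for $\varphi^+$. Taking $v=0$ shows that these sets are nonempty.

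For $\bar x\in Q\subseteq X$, the contingent cone $K(Q;\bar x)$ consists of those $v$ for which $\bar x+t_\nu v_\nu\in Q$ for some $t_\nu\downarrow0$ and $v_\nu\to v$. Requiring $v_\nu=v$ gives the sequential radial cone $Z(Q;\bar x)$.

A set $H\subseteq X^*$ is *weak\* σ-compact* if it is a countable union of weak\* compact sets. It is *nonmeager in itself* if it is not a countable union of sets that are nowhere dense in $H$ for the norm topology. By Baire's theorem, a nonempty convex set is nonmeager in itself if it is closed, has an interior point, or is finite-dimensional.

**Definition 2.1** For nonempty sets $H,S\subseteq X^*$, let
$$\Theta(H,S)=\{t\ge0: tS\cap H\ne\emptyset\}.$$
The set $H$ has the *compact attainment property* if, for every norm compact convex $S$, the set $\Theta(H,S)$ is empty or has a least element. It has the *ray attainment property* if this holds for every singleton $S$.

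Compact attainment holds if $0\in H$, since the least element is then $0$. It also holds if $H$ is norm closed, since $\Theta(H,S)$ is then closed.

**Example 2.1** Let $X=\ell^1$ and
$$H=\{\xi\in\ell^\infty:\ \sup_\nu \nu(\xi_\nu+1)<\infty\}.$$
This set is convex and weak\* σ-compact, and it has interior points. It contains the vectors $(0,\dots,0,-1,-1,\dots)$, so $0\in\operatorname{cl}^*H$. However, $\operatorname{dist}(0,H)=1$. Ray attainment fails, because $\Theta(H,\{\xi\})=\,]1,\infty[$ for $\xi_\nu=-1+\nu^{-1/2}$.

We shall use the following classical results.

*Krein-Šmulian theorem* (see [22]). A convex subset of the dual of a Banach space is weak\* closed if it contains the weak\* limits of all its bounded weak\* convergent nets.

*Ekeland's principle* [7]. Let $\psi$ be continuous and bounded below on a nonempty complete metric space, and let $\varepsilon>0$. Then there is a point $e$ such that $\psi(z)\ge\psi(e)-\varepsilon d(z,e)$ for all $z$.

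Finally, if $\zeta_\nu\to\zeta$ in norm, then
$$\Big\{\zeta+\sum_\nu p_\nu(\zeta_\nu-\zeta):\ p_\nu\ge0,\ \sum_\nu p_\nu\le1\Big\}\tag{1}$$
is a convex set containing every $\zeta_\nu$. It is norm compact, being a continuous image of a compact subset of $[0,1]^{\mathbb N}$.

## 3 Karush-Kuhn-Tucker necessary conditions for local Pareto minima

Let $J=\{1,\dots,m\}$, let $I$ and $L$ be finite index sets, and let $C\subseteq X$. For extended-real-valued functions $f_k,g_i,h_j$ on $X$, consider the problem
$$\text{(MP)}\qquad \min\,(f_1(x),\dots,f_m(x)),\quad x\in M:=\{x\in C: g_i(x)\le0\ (i\in I),\ h_j(x)=0\ (j\in L)\}.$$
Fix $\bar x\in M$ at which all these functions are finite. Put $I(\bar x)=\{i\in I:g_i(\bar x)=0\}$ and
$$Q_s=\{x\in M: f_k(x)\le f_k(\bar x)\ \ (\forall k\ne s)\}\qquad(s\in J).$$
The point $\bar x$ is a *local Pareto minimum* if, for each $s\in J$, one has $f_s(x)\ge f_s(\bar x)$ for all $x\in Q_s$ near $\bar x$.

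In this section we fix $s\in J$ and a nonempty closed convex cone $T\subseteq X$.

**Assumption 3.1** The set $\partial^*f_s(\bar x)$ is an upper semi-regular convexificator of $f_s$. The sets $\partial^*f_k(\bar x)$ $(k\ne s)$ and $\partial^*g_i(\bar x)$ $(i\in I(\bar x))$ are upper convexificators. Each $h_j$ has a Gâteaux derivative $\nabla h_j(\bar x)\in X^*$.

Let $\Gamma_T$ be the cone of all $v\in T$ such that
$$\sigma(\partial^*f_k(\bar x);v)\le0\ \ (k\in J),\qquad \sigma(\partial^*g_i(\bar x);v)\le0\ \ (i\in I(\bar x)),\qquad\langle\nabla h_j(\bar x),v\rangle=0\ \ (j\in L).$$
We use the following constraint qualification, modeled on those of [19] and [21].

$(ACQ_s)$ Either $\Gamma_T\subseteq Z(Q_s;\bar x)$, or $f_s$ is Lipschitz near $\bar x$ and $\Gamma_T\subseteq K(Q_s;\bar x)$.

As in [19], put $H^s=\operatorname{co}\partial^*f_s(\bar x)+N^s$, where
$$N^s=\sum_{k\ne s}\mathbb R_+\operatorname{co}\partial^*f_k(\bar x)+\sum_{i\in I(\bar x)}\mathbb R_+\operatorname{co}\partial^*g_i(\bar x)+\sum_{j\in L}\mathbb R\,\nabla h_j(\bar x)+T^0 .$$
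The first theorem records what the usual separation argument gives, together with the σ-compactness of $H^s$.

**Theorem 3.1** *Let $\bar x$ be a local Pareto minimum of (MP) satisfying Assumption 3.1 and $(ACQ_s)$. Then the inequality $\sigma(\partial^*f_s(\bar x);v)<0$ has no solution $v\in\Gamma_T$. Moreover, $H^s$ is convex and weak\* σ-compact, and $0\in\operatorname{cl}^*H^s$.*

**Proof** Let $v\in\Gamma_T$. By $(ACQ_s)$ there are $t_\nu\downarrow0$ and $v_\nu\to v$ with $\bar x+t_\nu v_\nu\in Q_s$, where either $v_\nu=v$ or $f_s$ is Lipschitz near $\bar x$. For large $\nu$ we have $f_s(\bar x+t_\nu v_\nu)\ge f_s(\bar x)$. In both cases this gives
$$0\le f_s^+(\bar x;v)\le\sigma(\partial^*f_s(\bar x);v).$$

The set $N^s$ is a convex cone, so $H^s$ is convex. If $A$ is weak\* closed, then for each $q\in\mathbb N$ the convex combinations of $q$ points of $A\cap q\mathbb B$ form a weak\* compact set. The union of these sets is $\operatorname{co}A$. Weak\* σ-compactness is also preserved by finite sums and by multiplication by $\mathbb R_+$ or $\mathbb R$. Hence $H^s$ is weak\* σ-compact.

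Suppose $0\notin\operatorname{cl}^*H^s$. Strict separation gives $v\in X$ with
$$\sigma(\partial^*f_s(\bar x);v)+\sigma(N^s;v)<0 .$$
Since $N^s$ is a cone, the second term is $0$ and the first is negative. Thus $v$ is nonpositive on each summand of $N^s$. In particular $v\in T$, by the bipolar theorem. Hence $v\in\Gamma_T$, contrary to the first assertion. $\square$

To pass from $0\in\operatorname{cl}^*H^s$ to $0\in H^s$ we need two lemmas. The first is a form of the drop theorem of Daneš [4], which we derive from Ekeland's principle (cf. [23]). For a convex set $B$, write $[y,B]=\operatorname{co}(\{y\}\cup B)$.

**Lemma 3.1** *Let $D\subseteq X^*$ be norm closed, and let $B\subseteq X^*$ be nonempty, convex and weak\* compact, with $\operatorname{dist}(D,B)>0$. For every $y\in D$ there is $e\in D\cap[y,B]$ such that*
$$(1-\theta)e+\theta b\notin D\qquad(\forall b\in B,\ 0<\theta\le1).\tag{2}$$

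**Proof** The set $[y,B]$ is weak\* compact, so $D\cap[y,B]$ is norm complete. Let $R=\operatorname{diam}[y,B]$, $d=\operatorname{dist}(D,B)$ and $0<\varepsilon<d/R$. Apply Ekeland's principle to $\psi=\operatorname{dist}(\cdot,B)$ on $D\cap[y,B]$, and let $e$ be the resulting point. If $z=(1-\theta)e+\theta b$ violated (2), then $z\in D\cap[y,B]$. By convexity of $\psi$,
$$\psi(z)\le(1-\theta)\psi(e)\le\psi(e)-\theta d<\psi(e)-\varepsilon\|z-e\|,$$
which is impossible. $\square$

The second lemma localizes the Krein-Šmulian theorem.

**Lemma 3.2** *Let $E$ and $U$ be convex subsets of the dual of a Banach space, with $U$ norm open and $E\cap U\neq\emptyset$. If $\operatorname{cl}^*(E\cap U)\subseteq E$, then $(\operatorname{cl}^*E)\cap U\subseteq E$.*

**Proof** By Zorn's lemma there is a maximal convex set $E'\supseteq E$ with $E'\cap U=E\cap U$. Let $E''$ be the set of weak\* limits of bounded nets in $E'$. It is convex and contains $E'$.

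Take $z\in E''\cap U$, a bounded net $(z_\alpha)$ in $E'$ converging weak\* to $z$, and a point $w_0\in E\cap U$. The segment $[w_0,z]$ is a compact subset of $U$. Hence there is $\theta\in\,]0,1[$ such that
$$w+\theta(z_\alpha-w)\in U\qquad(\forall w\in[w_0,z],\ \forall\alpha).$$
If $w\in E\cap[w_0,z]$, these points lie in $E'\cap U=E\cap U$, so their weak\* limit $w+\theta(z-w)$ lies in $E$. By induction, $z+(1-\theta)^\nu(w_0-z)\in E\cap U$ for every $\nu$. Letting $\nu\to\infty$ gives $z\in E$.

Thus $E''\cap U=E\cap U$, and maximality gives $E''=E'$. By the Krein-Šmulian theorem $E'$ is weak\* closed. It therefore contains $\operatorname{cl}^*E$, and the assertion follows. $\square$

**Theorem 3.2** *Let $H\subseteq X^*$ be convex and weak\* σ-compact, with $0\in\operatorname{cl}^*H$. If $H$ has the compact attainment property, then $0\in H$.*

**Proof** Suppose $0\notin H$, and write $H=\bigcup_qF_q$ with each $F_q$ weak\* compact.

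*Step 1. Reduction to a closed set.* We first show that $\operatorname{dist}(0,H)>0$. Otherwise, choose $\xi_\nu\in H$ with $\|\xi_\nu\|\le\nu^{-2}$, and let $S$ be the set (1) for $\zeta_\nu=\nu\xi_\nu\to0$. Then $1/\nu\in\Theta(H,S)$ for all $\nu$. Attainment gives $0\in\Theta(H,S)$, which means $0\in H$.

It follows that the convex set
$$D=\{t\xi: t\ge1,\ \xi\in\operatorname{cl}H\}$$
does not contain $0$. It is norm closed, because the factors $t$ stay bounded along a convergent sequence. Since $0\in\operatorname{cl}^*D$, it is not weak\* closed. By the Krein-Šmulian theorem, some bounded net $(\omega_\alpha)$ in $D$ converges weak\* to a point $\omega\notin D$. As $tD\subseteq D$ for $t\ge1$, the segment $[0,\omega]$ misses $D$. Therefore
$$\delta:=\operatorname{dist}([0,\omega],D)>0 .$$

*Step 2. Support points.* We claim that a point $\xi\in D$ belongs to $H$ whenever there is $u\in X^{**}$ with
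$$u(\eta)\ge u(\xi)>0\qquad(\forall\eta\in D).\tag{3}$$
Normalize $u(\xi)=1$. If $\xi=t\xi'$ with $t\ge1$ and $\xi'\in\operatorname{cl}H$, then $u(\xi')\ge1$ forces $t=1$. So there are $\xi_\nu\in H$ converging to $\xi$. Put $a_\nu=u(\xi_\nu)+1/\nu$ and $\zeta_\nu=\xi_\nu/a_\nu$. Then $a_\nu\to1$, $\zeta_\nu\to\xi$ and $u(\zeta_\nu)<1$.

Let $S$ be the corresponding set (1). We have $u<1$ on $S\setminus\{\xi\}$ and $u\ge1$ on $H$. Hence $\Theta(H,S)\subseteq[1,\infty[$. This set contains every $a_\nu$, so its least element is $1$. Thus $S$ meets $H$, and the only possible common point is $\xi$. This proves the claim.

*Step 3. A category argument.* For $\delta/2<\rho<\delta$, put $B_\rho=[0,\omega]+\rho\mathbb B$. This set is convex, weak\* compact and at positive distance from $D$. Let $E_\rho$ be the set of all $e\in D$ satisfying (2) with $B=B_\rho$, and let
$$E=\bigcup_{\delta/2<\rho<\delta}E_\rho .$$
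By Lemma 3.1, $E$ is nonempty. We show that $\operatorname{cl}E\subseteq H$.

Let $e\in E_\rho$. The convex set $[e,B_\rho]$ contains $\rho\mathbb B$ and meets $D$ only at $e$. The point $e$ is not interior to it, because $e$ can be strictly separated from $B_\rho$. Separating $D$ from the interior of $[e,B_\rho]$, we obtain $u\in X^{**}$ with $\|u\|=1$ and
$$u(\eta)\ge u(e)\ge\delta/2\qquad(\forall\eta\in D).$$
Now let $e_\nu\in E$ converge in norm to $\xi$, and let $u_\nu$ be the corresponding functionals. Any weak\* cluster point $u\in X^{**}$ of $(u_\nu)$ satisfies $u(\eta)\ge u(\xi)\ge\delta/2$ for all $\eta\in D$. By Step 2, $\xi\in H$.

The norm closed sets $F_q$ therefore cover the complete space $\operatorname{cl}E$. By Baire's theorem, there are an index $q$ and a norm open set $V$ such that
$$\emptyset\ne V\cap E\subseteq F_q.\tag{4}$$

*Step 4. The contradiction.* Choose $\rho$ and $\xi\in V\cap E_\rho$, and fix $\rho'\in\,]\delta/2,\rho[$. Let $R>0$ bound all the numbers $\|\omega_\alpha-\xi\|$ and $\|b-\xi\|$, $b\in B_\rho$. For $\tau\in\,]0,1[$, put
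$$y_\alpha=(1-\tau)\xi+\tau\omega_\alpha\in D .$$
Lemma 3.1 provides points
$$e_\alpha=(1-r_\alpha)y_\alpha+r_\alpha b_\alpha\in E_{\rho'},\qquad r_\alpha\in[0,1],\quad b_\alpha\in B_{\rho'} .$$
We must have $r_\alpha(\rho-\rho')\le\tau R$. Otherwise $r_\alpha>0$, the point
$$b'=b_\alpha+\frac{1-r_\alpha}{r_\alpha}(y_\alpha-\xi)$$
lies in $B_\rho$, and $e_\alpha=(1-r_\alpha)\xi+r_\alpha b'\in D$ contradicts $\xi\in E_\rho$. Consequently
$$\|e_\alpha-\xi\|\le\tau R+r_\alpha R\le\tau R\Big(1+\frac R{\rho-\rho'}\Big).$$

Fix $\tau$ so small that every $e_\alpha$ lies in $V$. By (4), $e_\alpha\in F_q$. Along a subnet, $r_\alpha\to r$ and $b_\alpha\to b\in B_{\rho'}$ weak\*. Since $F_q$ is weak\* compact,
$$(1-r)(1-\tau)\xi+(1-r)\tau\omega+rb\in F_q\subseteq D .$$
Both $\omega$ and $b$ lie in the convex set $B_\rho$, and their total weight is at least $\tau>0$. This again contradicts $\xi\in E_\rho$. $\square$

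Under a category assumption, rays are enough.

**Theorem 3.3** *Let $H\subseteq X^*$ be convex, weak\* σ-compact and nonmeager in itself, with $0\in\operatorname{cl}^*H$. If $H$ has the ray attainment property, then $0\in H$.*

**Proof** Suppose $0\notin H$. By ray attainment, the function
$$c(\xi)=\max\{t>0:\xi/t\in H\}$$
is well defined, finite and positive on $W=\bigcup_{t>0}tH$. Since $H$ is convex, $W+W\subseteq W$ and
$$c(t\xi)=tc(\xi)\ \ (t>0),\qquad c(\xi+\eta)\ge c(\xi)+c(\eta),\qquad c\ge1\ \text{ on }H.\tag{5}$$

*Step 1. A compact piece of $H$.* Write $H$ as an increasing union of weak\* compact sets $F_q$. As $H$ is nonmeager in itself, one of them has an interior point $\xi_0$ relative to $H$. After discarding finitely many sets, we may suppose that it is $F_1$. For some $r>0$, the set
$$A=H\cap(\xi_0+r\mathbb B)=F_1\cap(\xi_0+r\mathbb B)$$
is then convex and weak\* compact. For $\xi\in A$, define
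$$c_q(\xi)=\max\{t\ge1:\xi/t\in F_q\}.$$
The admissible $t$ are bounded uniformly on $A$, because $\operatorname{dist}(0,F_q)>0$. Since $F_q$ is weak\* closed, the maximum exists and $c_q$ is weak\* upper semicontinuous on $A$. Moreover $c_q\le c$, and at each point of $A$ equality holds for some $q$.

*Step 2. One index works on a homothetic copy of $A$.* Consider the complete metric space
$$\Delta=\Big\{p\in\ell^1(A):p\ge0,\ \sum_{\xi\in A}p(\xi)=1\Big\}.$$
Since $A$ is bounded, closed and convex, $\beta(p)=\sum_\xi p(\xi)\xi$ defines a norm continuous map $\beta:\Delta\to A$. The sets
$$\Delta_q=\{p\in\Delta:c(\beta(p))=c_q(\beta(p))\}$$
cover $\Delta$. By Baire's theorem, the closure of some $\Delta_q$ contains a nonempty open subset $O$ of $\Delta$.

Every finitely supported $p\in O$ belongs to $\Delta_q$. To see this, take $p_\nu\in\Delta_q$ converging to $p$. As $p$ has finite support, there are $\varepsilon_\nu\in\,]0,1[$ tending to $0$ such that $p_\nu\ge(1-\varepsilon_\nu)p$ for large $\nu$. Thus $p_\nu=(1-\varepsilon_\nu)p+\varepsilon_\nu p'_\nu$ with $p_\nu'\in\Delta$. By (5) and upper semicontinuity,
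$$c_q(\beta(p))\ge\limsup_\nu c_q(\beta(p_\nu))=\limsup_\nu c(\beta(p_\nu))\ge c(\beta(p)).$$

Finitely supported elements are dense in $\Delta$, so we can fix one, say $\bar p\in O$. Let $\delta_\eta$ be the unit mass at $\eta\in A$. The element $(1-\tau)\bar p+\tau\delta_\eta$ is within $2\tau$ of $\bar p$. We may therefore fix $\tau\in\,]0,1[$ such that it lies in $O$ for every $\eta\in A$. Put
$$\zeta_0=(1-\tau)\beta(\bar p),\qquad \psi(\eta)=c(\zeta_0+\tau\eta)\quad(\eta\in H).$$
By (5), $\psi$ is concave on $H$. On $A$ it equals $c_q(\zeta_0+\tau\eta)$, so its restriction to $A$ is weak\* upper semicontinuous.

*Step 3. The contradiction.* In $X^*\times\mathbb R$ consider the convex sets
$$E=\{(\eta,t):\eta\in H,\ t\le\psi(\eta)\},\qquad U=\{(\eta,t):\|\eta-\xi_0\|<r\}.$$
The nonempty set $E\cap U$ is contained in $E\cap(A\times\mathbb R)$, which is weak\* closed by Step 2. Lemma 3.2 gives
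$$(\operatorname{cl}^*E)\cap U\subseteq E.\tag{6}$$

Choose $\theta\in\,]0,1[$ with $\theta\|\xi_0\|<r$. Put $\eta_0=(1-\theta)\xi_0$ and $\zeta=\zeta_0+\tau\eta_0\in W$. For every $\xi\in H$ we have $\eta_0+\theta\xi\in H$, and (5) yields
$$\psi(\eta_0+\theta\xi)=c(\zeta+\tau\theta\xi)\ge c(\zeta)+\tau\theta .$$
Since $0\in\operatorname{cl}^*H$, the point $(\eta_0,c(\zeta)+\tau\theta)$ lies in $(\operatorname{cl}^*E)\cap U$. By (6), $\eta_0\in H$ and
$$c(\zeta)+\tau\theta\le\psi(\eta_0)=c(\zeta),$$
which is absurd. $\square$

**Corollary 3.1** *Let $H\subseteq X^*$ be nonempty, convex and weak\* σ-compact.*

*(i) The following are equivalent: $H$ is weak\* closed; $H$ is norm closed; $H$ is nonmeager in itself and meets every line in a closed set.*

*(ii) If $0\in\operatorname{cl}^*H$ and $H\cap\rho\mathbb B$ is norm closed for some $\rho>\operatorname{dist}(0,H)$, then $0\in H$.*

**Proof** (i) Each property implies the next. If the last one holds and $\xi\in\operatorname{cl}^*H$, then Theorem 3.3 applies to $H-\xi$ and gives $\xi\in H$.

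(ii) By (i), $H\cap\rho\mathbb B$ is weak\* closed. Apply Lemma 3.2 to $H$ and the open ball of radius $\rho$ about $0$. $\square$

We can now state the main result.

**Theorem 3.4** *Let $\bar x$ be a local Pareto minimum of (MP) satisfying Assumption 3.1 and $(ACQ_s)$. The following are equivalent.*

*(a) There are $\lambda_k\ge0$ $(k\ne s)$, $\mu_i\ge0$ $(i\in I(\bar x))$ and $\gamma_j\in\mathbb R$ $(j\in L)$ such that*
$$0\in\operatorname{co}\partial^*f_s(\bar x)+\sum_{k\ne s}\lambda_k\operatorname{co}\partial^*f_k(\bar x)+\sum_{i\in I(\bar x)}\mu_i\operatorname{co}\partial^*g_i(\bar x)+\sum_{j\in L}\gamma_j\nabla h_j(\bar x)+T^0 .$$

*(b) $H^s$ has the compact attainment property.*

*If $H^s$ is nonmeager in itself, they are also equivalent to:*

*(c) $H^s$ has the ray attainment property.*

*Moreover, (a) holds whenever $H^s\cap\rho\mathbb B$ is norm closed for some $\rho>\operatorname{dist}(0,H^s)$, and in particular whenever $H^s$ is norm closed.*

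**Proof** Statement (a) says that $0\in H^s$, so (a) implies (b), and (b) implies (c). By Theorem 3.1, $H^s$ is convex and weak\* σ-compact, and $0\in\operatorname{cl}^*H^s$. The remaining assertions follow from Theorem 3.2, Theorem 3.3 and Corollary 3.1(ii). $\square$

**Remark 3.1** Theorem 3.4 contains [19, Theorem 3.3]. There $T\subseteq Z(C;\bar x)$, so $\Gamma_T$ is contained in the linearizing cone defined in [19] by Dini derivatives. Continuity of the inactive constraints makes the set $Q_s(\bar x)$ of [19] agree with $Q_s$ near $\bar x$. Hence the constraint qualification of [19] implies $(ACQ_s)$, and weak\* closedness of $H^s$ implies (b). The boundedness of $\partial^*f_s(\bar x)$ assumed there is not needed.

By Corollary 3.1(i), norm closedness of the whole set $H^s$ turns out to be equivalent to the closedness hypothesis of [19]. That hypothesis can therefore be checked with norm convergent sequences. The attainment conditions are strictly weaker (Example 4.1).

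The next example shows that the norm closure of $H^s$ need not contain $0$.

**Example 3.1** Let $X$ be any nonreflexive Banach space. By James's theorem (see [22]), some $a\in X^*$ with $\|a\|=1$ does not attain its norm. Take $m=1$, $C=T=X$, $\bar x=0$ and
$$f_1(x)=-\langle a,x\rangle,\qquad g_1(x)=\|x\|-\langle a,x\rangle,$$
with convexificators $\{-a\}$ and $\mathbb B-a$. Then $M=\Gamma_T=\{0\}$, so Theorem 3.1 applies. Every element of $H^1$ has the form $\mu b-(1+\mu)a$ with $\mu\ge0$ and $b\in\mathbb B$. Hence $\operatorname{dist}(0,H^1)=1$.

The set $\operatorname{cl}H^1$ is convex and norm closed, and $0$ lies in its weak\* closure but not in the set itself. Thus σ-compactness cannot be omitted from Theorems 3.2 and 3.3.

The category assumption in (c) is needed even in Hilbert space.

**Example 3.2** Let $X=C=T=\ell^2$, $m=1$, $\bar x=0$, $a=(1/\nu)_\nu$ and $Px=(x_\nu/\nu)_\nu$. Take $f_1(x)=\langle a,x\rangle$ and $g_1(x)=\|Px\|$, with convexificators $\{a\}$ and $P\mathbb B$. Again $M=\Gamma_T=\{0\}$. Here $H^1=a+P(\ell^2)$ and $a\notin P(\ell^2)$, so (a) fails. If $t\xi$ and $t'\xi$ belonged to $H^1$ with $t\ne t'$, then $\xi$, and hence $a$, would belong to $P(\ell^2)$. So each $\Theta(H^1,\{\xi\})$ has at most one element, and (c) holds.

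**Remark 3.2** If $X$ is reflexive, then $\operatorname{cl}^*H=\operatorname{cl}H$ for convex $H$, and Theorem 3.2 reduces to the first paragraph of Step 1. If $X$ is finite-dimensional, Theorem 3.3 is immediate, since $]0,\xi]\subseteq H$ for every relative interior point $\xi$. That argument already fails in $\ell^2$. The set $\{\xi\ge0:1/2<\sum_\nu\xi_\nu\le1\}$ is convex, weakly σ-compact and nonmeager in itself, and has $0$ in its closure, but it contains no segment $]0,\xi]$.

**Remark 3.3** Finite sums of weak\* closed convex sets, and images of such sets under adjoints of bounded operators, are convex and weak\* σ-compact. Corollary 3.1(i) therefore applies to other closedness hypotheses in Banach spaces. For example, for proper lower semicontinuous convex functions $\varphi_1,\varphi_2$, the sum $\operatorname{epi}\varphi_1^*+\operatorname{epi}\varphi_2^*$ of the epigraphs of their conjugates, used in [2], is weak\* closed if and only if it is norm closed.

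## 4 Strong Karush-Kuhn-Tucker necessary conditions

To obtain a positive multiplier for every objective, we use one cone $T$ and one family of convexificators for all indices $s$.

**Assumption 4.1** Each $\partial^*f_k(\bar x)$ $(k\in J)$ is an upper semi-regular convexificator, each $\partial^*g_i(\bar x)$ $(i\in I(\bar x))$ is an upper convexificator, and each $h_j$ is Gâteaux differentiable at $\bar x$.

The $m$ closedness hypotheses of [19, Theorem 4.1] can then be replaced by an attainment condition on the single set
$$G=H^1+\dots+H^m .$$

**Theorem 4.1** *Let $\bar x$ be a local Pareto minimum of (MP) satisfying Assumption 4.1 and $(ACQ_s)$ for all $s\in J$. The following are equivalent.*

*(a) There are $\lambda_k>0$ $(k\in J)$, $\mu_i\ge0$ $(i\in I(\bar x))$ and $\gamma_j\in\mathbb R$ $(j\in L)$ such that*
$$0\in\sum_{k\in J}\lambda_k\operatorname{co}\partial^*f_k(\bar x)+\sum_{i\in I(\bar x)}\mu_i\operatorname{co}\partial^*g_i(\bar x)+\sum_{j\in L}\gamma_j\nabla h_j(\bar x)+T^0 .\tag{7}$$

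*(b) Every $H^s$ has the compact attainment property.*

*(c) $G$ has the compact attainment property.*

*For each set in (b) or (c) that is nonmeager in itself, compact attainment may be replaced by ray attainment. Moreover, (a) holds if $G\cap\rho\mathbb B$ is norm closed for some $\rho>\operatorname{dist}(0,G)$. It also holds if, for every $s$, the set $H^s\cap\rho_s\mathbb B$ is norm closed for some $\rho_s>\operatorname{dist}(0,H^s)$.*

**Proof** If (a) holds, division of (7) by $\lambda_s$ gives $0\in H^s$ for every $s$, and this implies $0\in G$.

Conversely, suppose $0=\xi_1+\dots+\xi_m$ with $\xi_s\in H^s$. As in [19], add the representations of the $\xi_s$. Use $T^0+T^0=T^0$ and the identity $tA+t'A=(t+t')A$, valid for convex $A$ and $t,t'\ge0$. This gives (7) with every $\lambda_k\ge1$. Hence
$$\text{(a)}\iff 0\in H^s\ \ (\forall s\in J)\iff 0\in G .$$

By Theorem 3.1, each $H^s$ is convex and weak\* σ-compact and has $0$ in its weak\* closure. These three properties pass to the finite sum $G$. All the assertions now follow by applying Theorems 3.2 and 3.3 and Corollary 3.1(ii) to the sets $H^s$ and $G$. $\square$

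**Example 4.1** Let $X=\ell^1$, $C=T=\ell^1_+$ and $\bar x=0$, with no other constraints. Take $f_1(x)=\sum_\nu x_\nu/\nu$ and $f_2=-f_1$, with their derivatives as convexificators. Then $\bar x$ is a Pareto minimum, $\Gamma_T=\{0\}$, and
$$H^2=G=\{\xi\in\ell^\infty:\sup_\nu\nu\xi_\nu<\infty\}.$$
For each $\varepsilon>0$, the vector $(\varepsilon\nu^{-1/2})_\nu$ lies outside this set and is the norm limit of its truncations, which lie inside. Thus $H^2$ is not closed, even near $0$, and [19, Theorem 4.1] does not apply with this $T$. The equivalent conditions of Theorem 4.1 hold, with $\lambda_1=\lambda_2=1$.

**Remark 4.1** By the argument of Remark 3.1, Theorem 4.1 contains [19, Theorem 4.1]. All the convexificators, including those of the objectives, may now be unbounded. Since (b) and (c) are necessary, they cannot be replaced by a strictly weaker condition while the other hypotheses and the conclusion are kept.
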